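\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate,tikz}

\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\att}{\mathit{att}}
\newcommand{\NSA}{\mathit{NSA}}
\newcommand{\scc}{\mathrm{scc}}
\newcommand{\SCF}{\mathrm{SCF2}}
\newcommand{\INRA}{\mathrm{INRA}}
\newcommand{\SCOOC}{\mathrm{SCOOC}}
\newcommand{\Nai}{\mathrm{Naivety}}
\newcommand{\ISA}{\mathrm{ISA}}
\newcommand{\Perm}{\mathrm{Permitted}}
\newcommand{\Ext}{\mathit{Ext}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}
\title{Which Verdicts Do the Principles Permit?\\
Undecidability for Naive-Based Argumentation Semantics with Directionality and INRA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which Verdicts Do the Principles Permit?}
\institute{}
\maketitle

\begin{abstract}
Cramer and van der Torre selected the naive-based argumentation semantics SCF2 by combining human judgments with three principles: Directionality, INRA and SCOOC. We study the question underlying this method: Given a verdict on an argument, is there any semantics that satisfies the principles and delivers the verdict? Here a semantics is any isomorphism-invariant assignment of a non-empty family of conflict-free sets to each finite argumentation framework. We prove that for naive-based semantics the question is undecidable, even if the verdict is the skeptical acceptance of one argument in one framework. We also locate the cause. Assuming Directionality, the question is undecidable for exactly two of the sixteen combinations of INRA, SCOOC, Naivety and irrelevance of self-attacking arguments: those that include INRA and Naivety but allow self-attacking arguments to matter. For the other fourteen it is in NEXPTIME, and it is NEXPTIME-complete for those among them that include SCOOC or Naivety.
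\end{abstract}

\section{Introduction}

In Dung's abstract argumentation~\cite{Dung}, a debate is represented by a directed graph, called an \emph{argumentation framework} (\emph{AF}), and a \emph{semantics} determines the tenable positions in it, called \emph{extensions}. Two methods are used to choose a semantics. The \emph{principle-based approach}~\cite{BG,TV} imposes normative requirements, and the \emph{empirical approach}~\cite{Rahwan,CG18,CG19} compares the verdicts of a semantics with those of people.

Cramer and van der Torre~\cite{CT,CT23} used both methods in their search for a semantics of rational human judgment. Experiments led them to naive-based semantics, whose extensions are maximal conflict-free sets. They then argued for three principles. \emph{Directionality} says that the evaluation of an argument depends only on what lies upstream of it. \emph{Irrelevance of Necessarily Rejected Arguments} (\emph{INRA}) allows us to delete an argument that all extensions attack. \emph{Strong Completeness Outside Odd Cycles} (\emph{SCOOC}) allows an argument to remain undecided only on, or immediately after, an odd cycle. Among the candidates they compared, only their semantics SCF2 satisfies all three.

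A comparison of candidates does not tell us what the principles themselves demand. Suppose that people accept an argument which SCF2 does not accept. Perhaps they violate the principles. But perhaps they follow another semantics that satisfies the principles equally well. To tell these possibilities apart, we must answer a question about all semantics at once:
\begin{quote}
Given an AF $F$ and an argument $g$, is there a semantics that satisfies the principles and puts $g$ into every extension of $F$?
\end{quote}
Each principle compares an AF only with its own subframeworks, so one might expect a finite search to give the answer.

Our main result is that no algorithm does. For naive-based semantics satisfying Directionality and INRA, with or without SCOOC, the question is $\Pi^0_1$-complete. The reason is that these principles imply a partial converse of INRA, which allows rejected self-attacking arguments to be \emph{inserted}. A single verdict therefore constrains arbitrarily large AFs, and we arrange for these constraints to clash exactly when a given set of tiles has a periodic tiling. The harder half of the proof constructs a semantics on all AFs when there is no such tiling.

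We then show that this is the only source of undecidability among the principles considered. Keeping Directionality, the question becomes decidable if we drop INRA, if we drop Naivety, or if we require that self-attacking arguments be ignored. It is then NEXPTIME-complete, provided that SCOOC or Naivety remains. The decision procedure rests on an extension theorem for semantics and on Ramsey's theorem. SCF2 does ignore self-attacking arguments, so adopting this feature of its definition as a principle is enough to make the question decidable.

\section{Preliminaries}

This section fixes notation and recalls the principles and the definition of SCF2.

\begin{definition}
An \emph{AF} is a finite, possibly empty, directed graph $F=\langle\Ar,\att\rangle$ of \emph{arguments} and \emph{attacks}. For $X\subseteq\Ar$, we write $F|_X$ for the induced subframework, $F-X$ for $F|_{\Ar\setminus X}$, and $X^+$ for the set of arguments attacked by a member of $X$. We abbreviate $F-\{a\}$ to $F-a$. The set $X$ is \emph{conflict-free} if $X\cap X^+=\emptyset$, \emph{naive} if it is maximal conflict-free, and \emph{stable} if $X^+=\Ar\setminus X$. It is \emph{unattacked} if it contains all attackers of its members.
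\end{definition}

Paths and cycles are directed and do not repeat arguments, whereas walks may. A self-attack is an odd cycle. An AF without self-attacks is \emph{loop-free}, and $\NSA(F)$ results from deleting all self-attacking arguments of $F$. The \emph{ancestors} of $a$ are the arguments with a path to $a$, including $a$. They form an unattacked set and induce the subframework $F_a$. A strongly connected component (SCC) is \emph{initial} if it is unattacked.

\begin{definition}
A \emph{semantics} $\sigma$ assigns to every AF $F$ a non-empty family $\sigma(F)$ of conflict-free sets, its \emph{extensions}, such that every isomorphism from $F$ to $G$ maps $\sigma(F)$ onto $\sigma(G)$. An argument of $F$ is \emph{accepted} if it belongs to every extension, and \emph{rejected} if it is attacked by every extension.
\end{definition}

\begin{definition}
We consider the following principles, each quantified over all AFs $F$.
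\begin{itemize}
\item \emph{Directionality}~\cite{BG}: $\sigma(F|_U)=\{E\cap U\mid E\in\sigma(F)\}$ for every unattacked $U$.
\item \emph{INRA}~\cite{CT}: $\sigma(F)=\sigma(F-a)$ for every rejected argument $a$.
\item \emph{SCOOC}~\cite{CT}: If neither $a$ nor any attacker of $a$ lies on an odd cycle, then $a\in E\cup E^+$ for every $E\in\sigma(F)$.
\item \emph{Naivety}~\cite{TV}: Every $E\in\sigma(F)$ is naive.
\item \emph{Irrelevance of Self-Attacking Arguments (ISA)}: $\sigma(F)=\sigma(\NSA(F))$.
\end{itemize}
\end{definition}

The \emph{SCOOC-naive} sets of an AF are the maximal conflict-free sets among those meeting the condition in SCOOC. That condition passes to supersets, so they are simply the naive sets that meet it. We need the SCC-recursive scheme~\cite{BGG,CT} in a form that allows isomorphic components to be treated differently.

\begin{definition}\label{def:base}
A \emph{base} $\beta$ assigns to each non-empty, strongly connected, loop-free AF $G$ a non-empty family $\beta(G)$ of SCOOC-naive sets. It need not respect isomorphisms. It is \emph{rich} if no argument of any such $G$ is attacked by all members of $\beta(G)$. We write $\gamma\subseteq\beta$ if $\gamma(G)\subseteq\beta(G)$ for all $G$.

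For a loop-free AF $N$, the family $\scc(\beta)(N)$ is $\{\emptyset\}$ if $N$ is empty, and $\beta(N)$ if $N$ has one SCC. Otherwise it consists of the sets $E$ such that
\[E\cap C\in\scc(\beta)\bigl(N|_{C\setminus(E\setminus C)^+}\bigr)\quad\text{for every SCC $C$ of $N$.}\]
With $\beta_0$ selecting all SCOOC-naive sets, $\SCF(F):=\scc(\beta_0)(\NSA(F))$.
\end{definition}

Besides K\H{o}nig's lemma and the finite Ramsey theorem, we use three published results.

\begin{description}
\item[Richardson's theorem~\cite{Richardson}.] An AF without odd cycles has a stable set.

\item[Periodic tilings~\cite{GK,Boerger}.] Let $\T=\{1,\dots,k\}$ be a set of Wang tiles. Call $(s_0,s_1,s_2)\in\T^3$ \emph{legal} if $s_1$ fits to the right of $s_0$ and $s_2$ fits above $s_0$. A \emph{periodic tiling} is a map $\theta\colon\mathbb Z^2\to\T$, periodic in each coordinate, such that all triples $(\theta(a,b),\theta(a+1,b),\theta(a,b+1))$ are legal. Deciding whether $\T$ has a periodic tiling is $\Sigma^0_1$-complete.

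\item[Oracle-3-satisfiability~\cite{BFL}.] The following problem is NEXPTIME-complete. The input is a Boolean formula $B(z,b^1,b^2,b^3,y_1,y_2,y_3)$, where $z$ is a tuple of variables, each $b^\ell$ is a $k$-tuple of variables and each $y_\ell$ is one variable. The question is whether some $O\colon\{0,1\}^k\to\{0,1\}$ makes $B(z,b^1,b^2,b^3,O(b^1),O(b^2),O(b^3))$ true for all values of $z,b^1,b^2,b^3$.
\end{description}

\section{Permitted Verdicts}

\begin{definition}
Let $P\subseteq\{\INRA,\SCOOC,\Nai,\ISA\}$. A \emph{$P$-semantics} is a semantics satisfying Directionality and all members of $P$. The problem $\Perm(P)$ asks, given an AF $F$ and an argument $g$, whether some $P$-semantics accepts $g$ in $F$. We call $P$ \emph{critical} if it contains INRA and Naivety but not ISA.
\end{definition}

SCF2 is a $P$-semantics for every $P$, so the principles by themselves are always consistent. The requirements that motivate SCF2 correspond to the critical set $\{\INRA,\SCOOC,\Nai\}$.

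\begin{theorem}\label{thm:main}
If $P$ is critical, then $\Perm(P)$ is $\Pi^0_1$-complete and hence undecidable. If $P$ is not critical, then $\Perm(P)$ is in NEXPTIME, and it is NEXPTIME-complete if moreover $P$ contains SCOOC or Naivety.
\end{theorem}

Table~\ref{tab} shows the effect of changing one requirement at a time.

\begin{table}
\centering
\begin{tabular}{|c|c|c|c||l|}
\hline
\ INRA\ \ &\ SCOOC\ \ &\ Naivety\ \ &\ ISA\ \ &\ $\Perm(P)$\\ \hline\hline
$\checkmark$&$\checkmark$&$\checkmark$& &\ $\Pi^0_1$-complete\\ \hline
$\checkmark$& &$\checkmark$& &\ $\Pi^0_1$-complete\\ \hline
 &$\checkmark$&$\checkmark$& &\ NEXPTIME-complete\ \ \\ \hline
$\checkmark$&$\checkmark$& & &\ NEXPTIME-complete\\ \hline
$\checkmark$&$\checkmark$&$\checkmark$&$\checkmark$&\ NEXPTIME-complete\\ \hline
\end{tabular}
\vspace{2mm}
\caption{Five cases of Theorem~\ref{thm:main}. Directionality is always assumed.}
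\label{tab}
\end{table}

The critical cases are treated in Section~\ref{sec:undec} and the others in Section~\ref{sec:dec}. Both sections need the definitions and lemmas that follow.

\begin{definition}
Fix $P$. An argument is \emph{protected} in $F$ if $\SCOOC\in P$ and neither the argument nor any of its attackers lies on an odd cycle. A conflict-free set $E$ is \emph{coherent} in $F$ if every $a\notin E\cup E^+$ is unprotected and, in case $\Nai\in P$, attacks either itself or a member of $E$ in the SCC of $a$.
\end{definition}

Coherence has three elementary properties.
\begin{enumerate}[(C1)]
\item Coherence is preserved by restriction to unattacked sets. If the restriction of $E$ to every $F_a$ is coherent, then $E$ is coherent.
\item A semantics with Directionality satisfies $P\cap\{\SCOOC,\Nai\}$ iff all its extensions are coherent.
\item If $E$ is coherent in $F-a$ and attacks $a$, then $E$ is coherent in $F$.
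\end{enumerate}
Property (C1) holds because the conditions on $a$ involve only $F_a$. For (C2), apply Naivety to $F_a$ and note that an ancestor of $a$ attacked by $a$ lies in the SCC of $a$. Property (C3) holds because deleting an argument can only split SCCs and leaves protected arguments protected.

Now let $C$ be an SCC of $F$, let $S$ be an unattacked set disjoint from $C$ such that $S\cup C$ is unattacked, and let $X$ be coherent in $F|_S$. Define $\Gamma_C(X)$ as the least set $\Gamma\subseteq C$ that contains every protected argument of $C$ whose attackers all lie in $(S\setminus X)\cup(X\cup\Gamma)^+$. By induction on its construction, $\Gamma_C(X)$ is contained in every coherent $E$ with $E\cap S=X$.

\begin{lemma}\label{lem:root}
In this situation there is a coherent set $E$ of $F|_{S\cup C}$ with $E\cap S=X$. Suppose moreover that $c\in C$ is not attacked by $X\cup\Gamma_C(X)$, and that $c$ is not self-attacking or $\Nai\notin P$. Then $E$ can be chosen so that it does not attack $c$.
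\end{lemma}

\begin{proof}
We prove the second statement. The first follows from the last paragraph with $Y_0=\emptyset$. Write $\Gamma$ for $\Gamma_C(X)$.

Let $A$ consist of $c$ and all $x\in C$ with a path to $c$ in which no argument other than $c$ lies on an odd cycle. For $x\in A\setminus\{c\}$, fix a path $L$ from $c$ to $x$ in $C$. Let $w$ be any walk in $A$ from $x$ to $c$ that meets $c$ only at its end. If the closed walk $Lw$ had odd length, it would contain an odd cycle. This cycle could not lie within $L$, so it would use an attack of $w$ and thus pass through $A\setminus\{c\}$, which is impossible. Hence all such $w$ have the same parity, which we call the parity of $x$. We call $c$ even.

Every attack $(u,v)\neq(c,c)$ within $A$ joins arguments of opposite parity. For $u\neq c$ this follows by prefixing the attack to a walk. For $u=c$, the attack and a path in $A$ from $v$ to $c$ form a cycle through $v$, which must be even.

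Let $Y_0$ be the set of even arguments of $A$ that are neither self-attacking nor attacked by $X\cup\Gamma$. It is conflict-free and does not attack $c$. We claim that $X\cup Y_0$ attacks every protected $b\in C$ that attacks a member of $Y_0\cup\{c\}$. Such a $b$ is an odd member of $A$, and $b\notin\Gamma$. So it has an attacker $z$ outside $(S\setminus X)\cup(X\cup\Gamma)^+$. If $z\in S$, then $z\in X$. Otherwise $z\in C$, and $z$ lies on no odd cycle because $b$ is protected. Then $z$ is an even member of $A$, so $z\in Y_0$.

Let $V$ be the set of protected arguments of $C$ that are neither in nor attacked by $X\cup Y_0$. By Richardson's theorem, $F|_V$ has a stable set $Y_1$. By the claim, $X\cup Y_0\cup Y_1$ is conflict-free and does not attack $c$. It contains or attacks every protected argument of $C$, so we are done if $\Nai\notin P$. Otherwise we enlarge $Y_0\cup Y_1$ to a maximal conflict-free subset of $C\setminus X^+$. This adds no attacker of $c$, since in this case $c\in Y_0$.\qed
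\end{proof}

Take $S=\emptyset$ and $P=\{\SCOOC,\Nai\}$. If $C$ contains an attack, then $\Gamma_C(\emptyset)=\emptyset$. Hence $\beta_0$ is a rich base. This gives an independent proof of the loop-free case of~\cite[Lemma~4]{CT}. Part~(c) of the next lemma adapts the observation of~\cite[Lemma~3]{CT} that richness yields INRA.

\begin{lemma}\label{lem:scc}
Let $N$ be a loop-free AF and let $\gamma\subseteq\beta$ be bases.
\begin{enumerate}[(a)]
\item Let $U$ be unattacked and $X=E\cap U$. Then $E\in\scc(\beta)(N)$ iff $X\in\scc(\beta)(N|_U)$ and $E\setminus U\in\scc(\beta)(N-(U\cup X^+))$.
\item We have $\emptyset\neq\scc(\gamma)(N)\subseteq\scc(\beta)(N)$, and $\scc(\beta)$ meets the conditions of Directionality, Naivety and SCOOC on loop-free AFs.
\item If $\beta$ is rich and every member of $\scc(\beta)(N)$ attacks every argument in $R$, then $\scc(\gamma)(N)=\scc(\gamma)(N-R)$.
\end{enumerate}
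\end{lemma}

\begin{proof}
All parts use induction on the number of arguments.

(a) We may assume that $U$ is a non-empty proper subset. Consider a smaller AF $N'$, divided into blocks $B_1,\dots,B_r$ so that no block attacks an earlier one. Repeated use of the induction hypothesis shows that $E'\in\scc(\beta)(N')$ iff
\[E'\cap B_i\in\scc(\beta)\bigl(N'|_{B_i\setminus(E'\setminus B_i)^+}\bigr)\quad\text{for all $i$.}\]
Apply this to $N|_U$, with its SCCs as blocks, and to $N-(U\cup X^+)$, with blocks $C\setminus X^+$ for the remaining SCCs $C$ of $N$. Together the resulting conditions are those of Definition~\ref{def:base}.

(b) Apply (a) with an initial SCC as $U$. Non-emptiness, the inclusion, Naivety and SCOOC follow by induction, since deleting arguments creates no odd cycles. Directionality follows from (a) and non-emptiness.

(c) First let $R=\{a\}$, and let $K$ be an initial SCC. By richness and Directionality, $a\notin K$, so $K$ is also an initial SCC of $N-a$. Apply (a) to both AFs, and let $X\in\gamma(N|_K)$. If $X$ attacks $a$, the two remaining AFs coincide. Otherwise all members of $\scc(\beta)(N-(K\cup X^+))$ attack $a$, and the induction hypothesis applies. For general $R$, delete one argument at a time. The case $\gamma=\beta$ shows that the assumption is preserved.\qed
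\end{proof}

\section{The Undecidable Cases}\label{sec:undec}

One reduction covers both critical sets of principles.

\begin{theorem}\label{thm:tiles}
From a tile set $\T$ one can compute an AF $F_\T$ and an argument $g$ with the following properties.
\begin{enumerate}[(a)]
\item If $\T$ has a periodic tiling, no $\{\INRA,\Nai\}$-semantics accepts $g$ in $F_\T$.
\item Otherwise some computable $\{\INRA,\SCOOC,\Nai\}$-semantics $\sigma$ accepts $g$ in $F_\T$. It satisfies $\sigma(F)\subseteq\SCF(F)$ for all $F$, with equality for loop-free $F$.
\end{enumerate}
\end{theorem}

The idea is as follows. Accepting $g$ commits a semantics to excluding one argument of a three-cycle whenever the ancestors of that cycle encode a legal triple. This exclusion causes a self-attacking argument downstream to be rejected. From a periodic tiling we build an AF with two groups of such arguments, each of which is rejected when only the other is present. The principles equate these two situations, although their extensions differ. Conversely, we show that any clash between such exclusions contains a periodic tiling.

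We begin with the partial converse of INRA.

\begin{lemma}\label{lem:insert}
Let $\sigma$ be an $\{\INRA,\Nai\}$-semantics and let $c$ be a self-attacking argument of $F$. If every member of $\sigma(F-c)$ attacks $c$ in $F$, then $\sigma(F)=\sigma(F-c)$.
\end{lemma}

\begin{proof}
Form $G$ by adding to $F$ an argument $b$ that attacks only $c$ and is attacked by exactly those attackers of $c$ in $F$ that differ from $c$. A naive set of $G$ omits $c$, so it contains $b$ or an attacker of $b$. In either case it attacks $c$. By INRA, $\sigma(G)=\sigma(G-c)$.

In $G-c$ the argument $b$ attacks nothing. By Directionality, the restrictions of the extensions of $G-c$ to $F-c$ are exactly the members of $\sigma(F-c)$. These all attack $b$, so $\sigma(G-c)=\sigma(F-c)$ and $b$ is rejected in $G$. A second use of INRA gives $\sigma(F)=\sigma(G-b)=\sigma(G)=\sigma(F-c)$.\qed
\end{proof}

A \emph{triangle} $u_0,u_1,u_2$ has the attacks $u_0\to u_1\to u_2\to u_0$. Its SCOOC-naive sets are the three singletons. Below, $i$ and $j$ range over $\{0,1,2\}$.

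\begin{definition}
The \emph{pattern} of a legal triple $(s_0,s_1,s_2)$ consists of a \emph{top triangle} $t_0,t_1,t_2$, three \emph{lower triangles} $t_{i,0},t_{i,1},t_{i,2}$, and the following self-attacking arguments:
\begin{itemize}
\item three \emph{pointers} $p_i$, where $p_i$ attacks $t_i$;
\item six further pointers $p_{ij}=p_{ji}$, where $p_{ij}$ attacks $t_{i,j}$ and $t_{j,i}$;
\item three \emph{relays} $c_i$, where $c_i$ attacks $p_i$ and is attacked by $t_{i,0}$ and $t_{i,1}$;
\item for each $i$ a \emph{label}, which is a path of $s_i$ arguments whose last one attacks $c_i$.
\end{itemize}
There are no other attacks. The AF $F_\T$ is the disjoint union of the patterns of all legal triples, together with an argument $g$ attacked by $t_2$ of each pattern.
\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,thick,
 n/.style={circle,draw,inner sep=1pt,minimum size=7mm,font=\small},
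 s/.style={rectangle,draw,minimum size=6mm,font=\small}]
\node[s] (q0) at (0,1) {$p_{i0}$};
\node[s] (q2) at (0,0) {$p_{i2}$};
\node[s] (q1) at (0,-1) {$p_{i1}$};
\node[n] (a2) at (1.5,0) {$t_{i,2}$};
\node[n] (a0) at (2.8,1) {$t_{i,0}$};
\node[n] (a1) at (2.8,-1) {$t_{i,1}$};
\node[s] (c) at (4.4,0) {$c_i$};
\node[s] (l) at (4.4,1.2) {label};
\node[s] (p) at (5.8,0) {$p_i$};
\node[n] (t) at (7.2,0) {$t_i$};
\draw (q0)--(a0); \draw (q1)--(a1); \draw (q2)--(a2);
\draw (a0)--(a1); \draw (a1)--(a2); \draw (a2)--(a0);
\draw (a0)--(c); \draw (a1)--(c); \draw (l)--(c);
\draw (c)--(p); \draw (p)--(t);
\end{tikzpicture}
\caption{Branch $i$ of a pattern. Boxed arguments are self-attacking. Distinct branches $i$ and $j$ share the pointer $p_{ij}$.}
\label{fig}
\end{figure}

Figure~\ref{fig} shows one branch. Every argument of a pattern is an ancestor of its top triangle. Moreover, the graph of a pattern determines its numbering. In a lower triangle, $t_{i,2}$ is the only argument that attacks nothing outside the triangle, and this fixes the second index. The first index $i$ is the unique $j$ for which the pointer attacking $t_{i,j}$ attacks no other triangle.

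\medskip\noindent\emph{Proof of Theorem~\ref{thm:tiles}(a).}
Suppose that an $\{\INRA,\Nai\}$-semantics $\sigma$ accepts $g$. By Directionality, whenever a copy of a pattern is unattacked in an AF, no extension contains its $t_2$. By (C2), every extension then contains its $t_0$ or its $t_1$.

Let $\theta$ be a periodic tiling, and let $n\geq4$ be an even period for both coordinates. Write $e_0,e_1,e_2$ for the unit vectors of $(\mathbb Z/n\mathbb Z)^3$. We define an AF $W$. For each $y=(y_0,y_1,y_2)\in(\mathbb Z/n\mathbb Z)^3$ it has a triangle $t_{y,0},t_{y,1},t_{y,2}$, self-attacking arguments $p_y$ and $c_y$, and a label of $\theta(y_1,y_2)$ arguments leading to $c_y$. Its remaining attacks are
\[p_{y+e_j}\to t_{y,j},\qquad t_{y,0}\to c_y,\qquad t_{y,1}\to c_y,\qquad c_y\to p_y.\]
The \emph{parity} of $y$ is $y_0+y_1+y_2 \bmod 2$. For $\varepsilon\in\{0,1\}$, let $W^\varepsilon$ result from deleting all $c_y$ with $y$ of parity $\varepsilon$.

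Let $y$ have parity $\varepsilon$. In $W^\varepsilon$, the ancestors of the triangle at $y$ induce a pattern. Its lower triangles and relays are those at $y+e_i$. Its pointers $p_{ij}$ are the six arguments $p_{y+e_i+e_j}$, whose relays have been deleted. Its labels form the legal triple $(\theta(y_1,y_2),\theta(y_1+1,y_2),\theta(y_1,y_2+1))$. So every extension of $W^\varepsilon$ attacks every deleted relay. Inserting these relays one at a time by Lemma~\ref{lem:insert}, we obtain
\[\sigma(W^0)=\sigma(W)=\sigma(W^1).\]

Now let $y$ have parity $0$. No extension of $W^0$ contains $t_{y,2}$. In $W^1$, however, the ancestors of the triangle at $y$ are just the triangle and its three pointers. Every extension of this six-argument AF contains an argument of the triangle, and rotation is an automorphism. So some extension contains $t_{y,2}$. By Directionality the same holds in $W^1$, a contradiction.\qed

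\medskip
For part (b) we restrict SCF2 on those patterns that become unattacked once the rejected arguments are deleted. This description is circular, since the restrictions affect which arguments are rejected. We therefore consider all self-consistent sets of restrictions.

\begin{definition}
An \emph{occurrence} in $F$ is a set of arguments inducing a copy of a pattern. For a set $\Phi$ of occurrences with pairwise distinct top triangles, let $\beta_\Phi$ be the base that assigns $\{\{t_0\},\{t_1\}\}$ to each of these top triangles and otherwise agrees with $\beta_0$. Put
\[\Ext(F,\Phi):=\scc(\beta_\Phi)(\NSA(F)),\]
and let $R(F,\Phi)$ be the set of arguments of $F$ attacked by all members of $\Ext(F,\Phi)$. Such a set $\Phi$ is \emph{justified} in $F$ if each $\Pi\in\Phi$ is disjoint from $R(F,\Phi)$ and unattacked in $F-R(F,\Phi)$.
\end{definition}

The base $\beta_\Phi$ is rich, because $t_0$ and $t_1$ attack different arguments of their triangle. The empty set is always justified.

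\begin{lemma}\label{lem:union}
If $\T$ has no periodic tiling and $\Phi,\Psi$ are justified in $F$, then so is $\Phi\cup\Psi$.
\end{lemma}

\begin{proof}
Write $N=\NSA(F)$, $R_\Phi=R(F,\Phi)$ and $R_\Psi=R(F,\Psi)$. Let $\gamma$ be the pointwise intersection of $\beta_\Phi$ and $\beta_\Psi$. It is a base, since any two pairs among three singletons intersect. By Lemma~\ref{lem:scc}, the family $\mathcal E:=\scc(\gamma)(N)$ is contained in both $\Ext(F,\Phi)$ and $\Ext(F,\Psi)$, and it equals $\scc(\gamma)(N-R_\Phi)$. The four triangles of any $\Pi\in\Phi$ are initial SCCs of $N-R_\Phi$, and all outside attackers of $\Pi$ lie in $R_\Phi$. This gives the following property, which by symmetry also holds for $\Pi\in\Psi$.
\begin{quote}
$(*)$ Choose a singleton from $\gamma(T)$ for each triangle $T$ of $\Pi$. Some $E\in\mathcal E$ contains the four chosen arguments, and no other member of $E$ attacks an argument of $\Pi$.
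\end{quote}

\emph{Step 1: A clash propagates.} Suppose that $\Pi\in\Phi$ and $v\in\Pi\cap R_\Psi$. By $(*)$, $v$ is a relay or belongs to a triangle.

The lower triangle $T_i$ of $\Pi$ has only six ancestors in $F-R_\Phi$, so it is not the top triangle of a member of $\Phi$. Thus $\gamma(T_i)=\beta_\Psi(T_i)$, and richness and $(*)$ give $v\notin T_i$. If $v$ were in the top triangle $T$, then $(*)$ would give $\gamma(T)\neq\beta_\Phi(T)$. Then $T$ would be the top triangle of a member of $\Psi$, and hence disjoint from $R_\Psi$. So only relays of $\Pi$ can lie in $R_\Psi$.

Let $v=c_i$. By $(*)$ we have $\{t_{i,2}\}\notin\beta_\Psi(T_i)$. Therefore $T_i$ is the top triangle of a unique $\Pi'\in\Psi$, and $t'_j=t_{i,j}$ for all $j$, where primes refer to $\Pi'$. The pointer $p_{ij}$ attacks $t'_j$ and is not in $R_\Psi$. So it belongs to $\Pi'$, which means that $p'_j=p_{ij}$. Now $c'_j$ attacks $p_{ij}$, whereas within $\Pi$ this pointer is attacked only by itself. Hence all three relays $c'_j$ of $\Pi'$ lie in $R_\Phi$.

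\emph{Step 2: A clash yields a periodic tiling.} Suppose that a member of $\Phi$ meets $R_\Psi$, or that a member of $\Psi$ meets $R_\Phi$. Let $\Z$ consist of the members of $\Phi$ with all three relays in $R_\Psi$ and the members of $\Psi$ with all three relays in $R_\Phi$. No member of $\Z$ lies in both $\Phi$ and $\Psi$. By Step~1 and its symmetric version, $\Z$ is non-empty, and passing from $\Pi$ to $\Pi'$ through the relay $c_i$ defines a map $f_i\colon\Z\to\Z$.

Let $\Pi\in\Z$, say $\Pi\in\Phi$. Both $f_i\Pi$ and $f_j\Pi$ are unattacked in $F-R_\Psi$. In that AF, $p_{ij}$ has exactly one attacker besides itself. This attacker is both relay $j$ of $f_i\Pi$ and relay $i$ of $f_j\Pi$. The triangle and the label leading to it are therefore the same in both occurrences. Writing $s_j(\cdot)$ for the $j$-th tile of an occurrence, we conclude that
\begin{equation}\label{eq:comm}
f_jf_i\Pi=f_if_j\Pi\qquad\text{and}\qquad s_j(f_i\Pi)=s_i(f_j\Pi).
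\end{equation}

The map $f=f_0f_1f_2$ permutes the non-empty set $\Z'=f^{|\Z|}(\Z)$. Since the $f_i$ commute, each of them also permutes $\Z'$. Fix $\Pi\in\Z'$, and for $a,b\in\mathbb Z$ put
\[\Pi_{a,b}=f_0^{-a-b}f_1^af_2^b\,\Pi,\qquad\theta(a,b)=s_0(\Pi_{a,b}).\]
Applying (\ref{eq:comm}) to $f_0^{-1}\Pi_{a,b}$ gives $s_1(\Pi_{a,b})=\theta(a+1,b)$ and $s_2(\Pi_{a,b})=\theta(a,b+1)$. Every occurrence carries a legal triple, so $\theta$ is a tiling. It has period $|\Z'|!$ in both coordinates, contrary to our assumption.

\emph{Step 3: The union is justified.} By Step~2, every member of $\Phi\cup\Psi$ is an unattacked subset of $F-(R_\Phi\cup R_\Psi)$. It therefore equals the set of ancestors of its top triangle in that AF. Consequently distinct members have distinct top triangles, and no lower triangle of a member is the top triangle of another. Hence $\beta_{\Phi\cup\Psi}=\gamma$, and $\gamma$ allows two singletons on each top triangle and all three on each lower triangle. By $(*)$, the set $R(F,\Phi\cup\Psi)$ meets no member of $\Phi\cup\Psi$. It contains $R_\Phi\cup R_\Psi$ and thus all their outside attackers.\qed
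\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:tiles}(b).}
By Lemma~\ref{lem:union}, every AF $F$ has a greatest justified set $\Phi(F)$. Define $\sigma(F):=\Ext(F,\Phi(F))$. This assignment respects isomorphisms and is computable by exhaustive search. By Lemma~\ref{lem:scc}(b), it is a semantics with Naivety and SCOOC, and $\sigma(F)\subseteq\SCF(F)$. A loop-free AF has no occurrences, so there equality holds.

For Directionality, let $U$ be unattacked. Given a set $\Phi$ of occurrences with distinct top triangles, let $\Phi_U$ consist of those contained in $U$. These are exactly the ones whose top triangle lies in $U$. Lemma~\ref{lem:scc}(b) gives
\[\Ext(F|_U,\Phi_U)=\{E\cap U\mid E\in\Ext(F,\Phi)\},\]
and hence $R(F|_U,\Phi_U)=R(F,\Phi)\cap U$. So $\Phi(F)_U$ is justified in $F|_U$, and $\Phi(F|_U)$ is justified in $F$. Thus $\Phi(F|_U)=\Phi(F)_U$, and Directionality follows.

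For INRA, let $a\in R(F,\Phi(F))$. Let $\Psi\supseteq\Phi(F)$ be a set of occurrences in $F-a$ with distinct top triangles. Then $\Ext(F,\Psi)=\Ext(F-a,\Psi)$. This is trivial if $a$ is self-attacking, and otherwise it follows from Lemma~\ref{lem:scc}(c). Hence $R(F,\Psi)=R(F-a,\Psi)\cup\{a\}$, so $\Psi$ is justified in $F$ iff it is justified in $F-a$. Taking $\Psi=\Phi(F)$ gives $\Phi(F)\subseteq\Phi(F-a)$. Taking $\Psi=\Phi(F-a)$ then gives equality. Thus $\sigma(F)=\sigma(F-a)$.

Finally, the patterns from which $F_\T$ is built form a justified set: they are unattacked, and the choices allowed on their triangles leave none of their arguments always attacked. So no member of $\sigma(F_\T)$ contains an attacker of $g$. By Naivety, $g$ is accepted.\qed

\medskip
The notion of a $P$-semantics makes sense on any class of AFs closed under isomorphisms and subframeworks. A \emph{table of order $m$} is a $P$-semantics on the AFs with at most $m$ arguments.

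\medskip\noindent\emph{Proof of Theorem~\ref{thm:main} for critical $P$.}
Theorem~\ref{thm:tiles} gives $\Pi^0_1$-hardness. There are finitely many tables of each order, and they can be listed effectively. By K\H{o}nig's lemma, some $P$-semantics accepts $g$ in $F$ iff for every $m\geq|\Ar|$ some table of order $m$ does. This is a $\Pi^0_1$ condition.\qed

\section{The Decidable Cases}\label{sec:dec}

Throughout this section $P$ is not critical. Let $\D$ be the class of loop-free AFs if $\ISA\in P$, and the class of all AFs otherwise. It suffices to consider semantics and tables on $\D$. Indeed, if $\ISA\in P$ and $\sigma$ is a $P$-semantics on $\D$, then $F\mapsto\sigma(\NSA(F))$ is its unique extension to a $P$-semantics on all AFs.

Let $\D_m$ consist of the AFs in $\D$ in which every argument has at most $m$ ancestors. We first reduce the problem from $\D$ to $\D_m$, and then from the infinite class $\D_m$ to a finite search.

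\begin{theorem}\label{thm:extend}
For non-critical $P$, every $P$-semantics on $\D_m$ extends to a $P$-semantics on $\D$.
\end{theorem}

\begin{proof}
It suffices to extend a $P$-semantics $\sigma$ from $\D_m$ to $\D_{m+1}$ and to iterate. For $F\in\D_{m+1}$, let $S=S(F)$ be the unattacked set of arguments with at most $m$ ancestors, and put
\[\tau(F):=\{E\mid E\text{ is coherent in $F$ and }E\cap S\in\sigma(F|_S)\}.\]
An SCC outside $S$ has all its outside attackers in $S$. So the members of $\tau(F)$ arise by choosing $X\in\sigma(F|_S)$ and extending it independently to each such SCC. By Lemma~\ref{lem:root} this is always possible. Hence $\tau$ is a semantics with Directionality, and it agrees with $\sigma$ on $\D_m$. If $\INRA\notin P$, we are done by (C2).

Assume $\INRA\in P$. As $P$ is not critical, either $\Nai\notin P$ or all AFs in $\D$ are loop-free, so the second part of Lemma~\ref{lem:root} is available. Call an argument \emph{removable} in $F$ if $\tau$ rejects it. Call it \emph{dispensable} if every $X\in\sigma(F|_S)$ is the restriction of some member of $\tau(F)$ that attacks it. Removable arguments are dispensable.
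\begin{quote}
$(**)$ Let $a$ be removable and $b$ dispensable in $F$. Then every $E\in\tau(F-b)$ satisfies $E\cap S\in\sigma(F|_S)$ and attacks $a$ in $F$.
\end{quote}
To prove this, put $X=E\cap S$. By Directionality of $\tau$, we have $X\in\sigma(F|_{S\setminus\{b\}})$. If $b\in S$, then $\sigma$ rejects $b$ in $F|_S$ and INRA applies. So $X\in\sigma(F|_S)$ in either case. If $a\in S$, it follows that $X$ attacks $a$. Otherwise let $C$ be the SCC of $a$ in $F$. By Lemma~\ref{lem:root}, $X\cup\Gamma_C(X)$ attacks $a$. Some coherent set of $F$ with restriction $X$ attacks $b$, and it contains $\Gamma_C(X)$. Hence $b\notin\Gamma_C(X)$. The members of $\Gamma_C(X)$ remain protected in $F-b$, so induction on its construction gives $\Gamma_C(X)\subseteq E$. This proves $(**)$.

Taking $b=a$ and using (C3), we get $\tau(F-a)\subseteq\tau(F)$ for removable $a$. Thus a removable argument stays removable when another one is deleted. Deleting removable arguments for as long as possible therefore leads to a unique AF $F^*$. Define
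\[\sigma'(F):=\tau(F^*)\subseteq\tau(F).\]
This is a semantics with coherent extensions. It agrees with $\sigma$ on $\D_m$ because $\sigma$ satisfies INRA. An argument of an unattacked set $U$ is removable in $F$ iff it is removable in $F|_U$. So $(F|_U)^*$ is the part of $F^*$ lying in $U$, and $\sigma'$ satisfies Directionality.

For INRA, suppose that $\sigma'$ rejects $b$ in $F$. Let $F=F^0,\dots,F^r=F^*$ be a deletion sequence, with $F^i=F^{i-1}-a_i$. Nothing is removable in $F^*$, so $b=a_j$ for some $j$. For $i<j$, every member of $\sigma'(F^i)=\sigma'(F)$ attacks $b$. Since $\sigma'(F^i)\subseteq\tau(F^i)$ and $\sigma'$ satisfies Directionality, $b$ is dispensable in $F^i$. By $(**)$, the arguments $a_1,\dots,a_{j-1}$ can be removed from $F-b$ in this order. The result is $F^j$. Hence $(F-b)^*=F^*$, as required.\qed
\end{proof}

Next we determine when a table $\kappa$ of order $m$ extends to $\D_m$. We use positive integers as names of arguments and write $[m]=\{1,\dots,m\}$.

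\begin{definition}
For $F\in\D_m$, put $R_\kappa(F):=\{a\mid\kappa\text{ rejects $a$ in }F_a\}$ if $\INRA\in P$, and $R_\kappa(F):=\emptyset$ otherwise. Call $F$ \emph{reduced} if $R_\kappa(F)=\emptyset$.

A \emph{selector} on a set $I$ of names chooses $\xi(G)\in\kappa(G)$ for every reduced $G$ with at most $m$ arguments, all from $I$, such that $\xi(G|_U)=\xi(G)\cap U$ for every unattacked $U$. It is \emph{uniform} if $\xi(\pi G)=\pi\xi(G)$ for every order-preserving renaming $\pi$ of the arguments of $G$ within $I$ that fixes names in $[m]$ and keeps other names outside $[m]$.
\end{definition}

\begin{lemma}\label{lem:ramsey}
The table $\kappa$ extends to a $P$-semantics on $\D_m$ iff for every reduced $G$ with arguments in $[m]$ and every $E\in\kappa(G)$, there is a uniform selector $\xi$ on $[2m]$ with $\xi(G)=E$.
\end{lemma}

\begin{proof}
Suppose that $\sigma$ extends $\kappa$, and let $I\supseteq[m]$ be a large finite set of names. We define an AF $V$. Its arguments are the pairs $(H,a)$, where $H$ is a reduced AF on at most $m$ names from $I$ and $H=H_a$. The attackers of $(H,a)$ are the pairs $(H_b,b)$ such that $b$ attacks $a$ in $H$. For every reduced $H$ on at most $m$ names from $I$, the map $\iota_H\colon a\mapsto(H_a,a)$ is an isomorphism onto an unattacked subframework of $V$. In particular $V\in\D_m$.

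By Directionality, there is $\hat E\in\sigma(V)$ with $\iota_G^{-1}(\hat E)=E$. Then $\xi(H):=\iota_H^{-1}(\hat E)$ defines a selector on $I$ with $\xi(G)=E$. For each $k\leq m$, color every $k$-element set $J\subseteq I\setminus[m]$ by the restriction of $\xi$ to $[m]\cup J$, transferred to $[m+k]$ in the order-preserving way. The number of colors is bounded in terms of $m$. If $I$ is large enough, Ramsey's theorem gives an $m$-element set $J$ that is homogeneous for all these colorings. Transferring $\xi$ from $[m]\cup J$ to $[2m]$ yields the required uniform selector.

Conversely, a uniform selector on $[2m]$ extends to a selector on all names. To evaluate an AF, move its names above $m$ into $[2m]\setminus[m]$ preserving their order, select, and move back. By uniformity the result does not depend on the renaming, and so it is compatible with restriction.

For a selector $\xi$ on all names and any reduced $F\in\D_m$, put $\xi(F):=\{a\mid a\in\xi(F_a)\}$. Let $\sigma_0(F)$ be the family of these sets as $\xi$ ranges over all selectors on all names. Permutations of names map selectors to selectors, so $\sigma_0$ respects isomorphisms. It satisfies Directionality by construction. By assumption it has non-empty values and agrees with $\kappa$ on reduced AFs with at most $m$ arguments. If $\INRA\notin P$, we are done by (C1) and (C2).

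Otherwise we note that
\begin{equation}\label{eq:red}
R_\kappa(F-a)=R_\kappa(F)\setminus\{a\}\qquad\text{for all }a\in R_\kappa(F).
\end{equation}
To see this, let $b\neq a$. If $a$ is not an ancestor of $b$, then $(F-a)_b=F_b$. If it is, then $\kappa$ rejects $a$ in $F_b$, so $\kappa(F_b)=\kappa(F_b-a)$, and $(F-a)_b$ is unattacked in $F_b-a$. In both cases $b$ is rejected in $F_b$ iff it is rejected in $(F-a)_b$.

By (\ref{eq:red}), $F-R_\kappa(F)$ is reduced. Define $\sigma(F):=\sigma_0(F-R_\kappa(F))$. Directionality holds because $R_\kappa(F|_U)=R_\kappa(F)\cap U$ for unattacked $U$. Since $\kappa$ satisfies INRA, $\sigma$ extends $\kappa$. Restricting to the subframeworks $F_a$ now shows that all extensions are coherent and that $\sigma$ rejects exactly the arguments in $R_\kappa(F)$. So INRA follows from (\ref{eq:red}).\qed
\end{proof}

It remains to establish the lower bound.

\begin{lemma}\label{lem:hard}
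If $P$ contains SCOOC or Naivety, then $\Perm(P)$ is NEXPTIME-hard, even for input AFs without odd cycles.
\end{lemma}

\begin{proof}
Let $B$ be an instance of oracle-3-satisfiability. Without changing the answer, we may assume that $k\geq2$ and that $B$ has the conjuncts $b^\ell=b^{\ell'}\Rightarrow y_\ell=y_{\ell'}$ for all $\ell,\ell'$.

A \emph{switch} $u$ is a pair of mutually attacking arguments $u,\bar u$. Its \emph{value} in a set $E$ is $1$ if $u\in E$, and $0$ otherwise. The \emph{query} $Q$ consists of switches $h,x_1,\dots,x_k,y$ and a path $d_1\to\dots\to d_k\to y$, where each $d_i$ is also attacked by $h$ and $x_i$. We call the switch $y$ its \emph{output}. The AF $Q$ has no non-trivial automorphism, and all its $M=3k+4$ arguments are ancestors of $y$.

Let $G$ consist of a switch $h$, a switch for each variable in $z,b^1,b^2,b^3$, and three queries. Query $\ell$ uses $h$ and the switches of $b^\ell$, and has its own path and its own output $y_\ell$. Obtain $F_B$ by appending a circuit of NOR gates for $\neg h\vee B$, with each gate attacked by its inputs and with final gate $g$. This takes polynomial time and creates no odd cycles. In a coherent set, every unattacked switch has exactly one member, and a gate is present iff none of its inputs is.

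\emph{Suppose that $O$ solves $B$.} For a loop-free AF $F$ with at most $M$ ancestors per argument, let $\sigma(F)$ consist of those $E\in\SCF(F)$ that obey the following rule: in every unattacked copy of $Q$ with $h\in E$, the value of $y$ is $O$ applied to the values of $x_1,\dots,x_k$.

The output of such a copy determines the copy. It attacks nothing outside itself, by the bound on ancestors. If $h\in E$, then $d_k\notin E$, so by Lemma~\ref{lem:scc}(a) the output can be given either value without changing anything else. Thus every SCF2 extension can be corrected at the outputs where it breaks the rule. It follows that $\sigma$ is a semantics with Directionality.

Every argument of $Q$ belongs to a member of $\sigma(Q)$. This is clear for $h$, and all other arguments occur in extensions containing $\bar h$, for suitable values of the $x_i$. So no argument of an unattacked copy is rejected. As corrections affect only outputs, $\sigma$ and SCF2 reject the same arguments. Deleting a rejected argument destroys no unattacked copy of $Q$. It creates none either, by the bound on ancestors. Hence $\sigma$ inherits INRA from SCF2.

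By Theorem~\ref{thm:extend}, $\sigma$ extends to a semantics satisfying Directionality and all four other principles. Every extension of $F_B$ that contains $h$ answers the three queries according to $O$. So $g$ is accepted.

\emph{Suppose that a $P$-semantics $\sigma$ accepts $g$.} Form an AF $H$ from the unattacked switches of $G$ by adding a query for every $\ell\in\{1,2,3\}$ and every $\alpha\in\{0,1\}^k$. This query uses $h$, and its argument $x_i$ is $b^\ell_i$ if $\alpha_i=1$ and $\bar b^\ell_i$ otherwise. By Directionality and invariance under isomorphisms, some $E\in\sigma(H)$ gives all unattacked switches the value $1$. Let $O_\ell(\alpha)$ be the value in $E$ of the output of query $(\ell,\alpha)$.

Take any values $\zeta,\alpha^1,\alpha^2,\alpha^3$ for $z,b^1,b^2,b^3$. The unattacked switches and the three queries $(\ell,\alpha^\ell)$ form an unattacked copy of $G$, under the isomorphism that swaps the two members of each switch whose variable is assigned $0$. Pulling $E$ back gives an extension of $G$ containing $h$, with input values $\zeta,\alpha^1,\alpha^2,\alpha^3$ and output values $O_\ell(\alpha^\ell)$. It is the restriction of an extension of $F_B$, which contains $g$. So these values satisfy $B$. The added conjuncts give $O_1=O_2=O_3$, and this function solves $B$.\qed
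\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main} for non-critical $P$.}
If $\ISA\in P$, answer ``no'' when $g$ is self-attacking, and otherwise replace $F$ by $\NSA(F)$. Let $m$ be the number of arguments. Guess a table of order $m$ that accepts $g$ in $F$, together with the uniform selectors required by Lemma~\ref{lem:ramsey}. These objects have total size $2^{O(m^2)}$ and can be checked in time $2^{O(m^2)}$. Lemma~\ref{lem:ramsey} and Theorem~\ref{thm:extend} show that this procedure is correct. Lemma~\ref{lem:hard} gives hardness.\qed

\section{Consequences for Empirical Studies}

Studies such as~\cite{CG18,CG19} record human verdicts on finitely many AFs. Comparing these verdicts with SCF2 is a finite computation. Comparing them with the requirements that motivate SCF2 is subject to the following limits.

\begin{corollary}
Let $P=\{\INRA,\SCOOC,\Nai\}$.
\begin{enumerate}[(a)]
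\item Given $F$ and an argument $g$ that SCF2 does not accept, it is undecidable whether all $P$-semantics agree with SCF2 in not accepting $g$.
\item There is no computable function $f$ such that, whenever an acceptance verdict on an AF with $m$ arguments is incompatible with Directionality and $P$, it is already incompatible with them on the AFs with at most $f(m)$ arguments.
\item If ZFC is consistent, there is a pair $(F,g)$ such that a computable $P$-semantics accepts $g$ in $F$, but ZFC does not prove that any $P$-semantics does.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), note that SCF2 does not accept $g$ in $F_\T$ if $\T$ has a legal triple, and that tile sets without legal triples can be recognized and have no tiling. A function as in (b) would decide $\Perm(P)$ by a search through tables. For (c), ZFC refutes every negative instance by a finite computation. If it is consistent and also proved every positive instance $(F_\T,g)$, a search through proofs would decide the periodic tiling problem. Theorem~\ref{thm:tiles}(b) supplies the computable semantics.\qed
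\end{proof}

For non-critical $P$, the procedure of Section~\ref{sec:dec} handles a whole study at once. Suppose that finitely many arguments in given AFs are each marked as accepted, rejected or neither. We let $m$ be the size of the largest AF and require the guessed table to reproduce all the marks. So one can decide whether the study refutes the principles, and whether the study and the principles together imply a verdict on an untested AF.

These are worst-case results. They do not prevent particular data from being settled by a short argument, and the semantics built in our reductions are not proposed as models of human reasoning.

\section{Related Work}

The closest work is that of Cramer and van der Torre~\cite{CT,CT23}, to whom INRA, SCOOC, SCF2 and the use of richness are due. Like the studies of Baroni and Giacomin~\cite{BG} and van der Torre and Vesic~\cite{TV}, it determines which principles particular semantics satisfy. We know of no earlier study of the decidability of $\Perm(P)$. Realizability~\cite{Dunne} poses a complementary question, in which the semantics is fixed and the AF is unknown.

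Andrews and San Mauro~\cite{ASM2} obtain undecidability for fixed semantics on infinite AFs, whereas all our AFs are finite. For $P=\{\Nai\}$, our coherent sets are the extensions of their cf1.5 semantics~\cite{ASM1}. The semantics of Theorem~\ref{thm:tiles} is sensitive to attacks among self-attacking arguments. Baumann, Linsbichler and Woltran~\cite{BLW} point out that CF2 has this sensitivity too.

In social choice theory, Tang and Lin~\cite{TL} and Geist and Endriss~\cite{GE} find impossibility theorems by reducing them to small instances that a computer can check. Boixel and de Haan~\cite{BH} study the complexity of justifying an election outcome from a given collection of axioms. In our problem the axioms are fixed, and the computation is encoded entirely in one AF. The passage to uniform selectors in Lemma~\ref{lem:ramsey} follows Ramsey's decision method for universal sentences~\cite{Ramsey}. Encoding a grid by commuting maps is a standard technique in reductions from tiling problems~\cite{Boerger}.

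\section{Conclusion and Future Work}

We have determined, for semantics with Directionality and every combination of INRA, SCOOC, Naivety and ISA, whether one can decide if an acceptance verdict is permitted:
\begin{enumerate}
\item With INRA and Naivety but without ISA, the problem is undecidable. This includes the requirements from which SCF2 was derived.
\item In all other cases it is in NEXPTIME, and it is complete for this class whenever SCOOC or Naivety is required.
\end{enumerate}
This gives a methodological reason to adopt ISA alongside the principles of Cramer and van der Torre. SCF2 already satisfies it, and with it the compatibility of the principles with any finite set of judgments can be decided.

Our reductions use semantics whose choices within an SCC depend on the shape of the AF upstream of it. We leave open the complexity of the problem when SCC-recursiveness is also required. It would likewise be useful to find normatively plausible principles that make the problem tractable for AFs of the size used in cognitive studies.

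\end{document}
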